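# Monte-Carlo Search with Exponentially Small Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo search estimates the value of a game by the average payoff of $n$ simulated episodes. Kocsis, Szepesvári and Willemson stated that for their algorithm, UCT, the bias of this average is $O(\ln n/n)$ and the probability of selecting a wrong move tends to zero. We know of no later algorithm with a smaller order of bias, and for a single player none is possible. We show that with two players the bias can be exponentially small. We introduce an algorithm, BCT, that knows only the shape of the tree. In every game its $n$th episode starts with a wrong move with probability $O(1/n)$. In almost every game with alternating moves, the bias of its average payoff is $O(e^{-cn})$. Both rates are optimal.

## 1 Introduction

A Monte-Carlo search program plays many episodes from the current position and averages their payoffs. Two questions arise: how often does the program select a wrong move, and how far is the expectation of the average from the minimax value? The second quantity, the bias, is the part of the error that remains when many independent searches are pooled.

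The main theorem of Kocsis, Szepesvári and Willemson [10, Theorem 7] addresses both questions. For a tree of depth $D$ and branching factor $K$ with stochastic payoffs in $[0,1]$, it states that the average payoff $\overline X_n$ of UCT has bias
$$O\big((KD\ln n+K^D)/n\big),$$
and that the failure probability at the root tends to zero. The published proof has a gap [17], but the order $\ln n/n$ has since been attained by other algorithms [4, 6]. With one player the bias is the regret divided by $n$, so this order is optimal by the theorem of Lai and Robbins [11].

With two players, the mistakes of MAX lower the average and those of MIN raise it. Call a game *two-sided* if some leaf has a mean above the value of the game and some leaf has a mean below it. For the same trees and the same statistic $\overline X_n$, we give a single algorithm with the following properties.

1. In every game the failure probability is $O(1/n)$ and the bias is $O(\ln n/n)$.
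2. In every two-sided game the bias is $O(e^{-n/\ln n})$.
3. If, in addition, only one leaf has a mean equal to the value, the bias is $O(e^{-cn})$.

The third case includes every complete tree with alternating moves, $K,D\ge2$ and distinct leaf means.

The difficulty is to have the first property together with the others. The first permits only $O(\ln n)$ episodes on inferior moves, on average. So little data cannot identify the best move with an exponentially small error probability [3]. The runs that are misled must therefore be compensated for by other runs. Our algorithm occasionally collects a large sample, computes from it how the algorithm itself behaves on average, and then plays so as to cancel the resulting bias.

The algorithm is called BCT, for "balanced confidence bounds for trees". It is described and analysed in Section 2. Section 3 shows that the rates are optimal, and Section 4 concludes.

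## 2 The BCT algorithm

### 2.1 The algorithm

We consider a finite tree with $N\ge2$ leaves, whose internal nodes belong to MAX or MIN. For depth $D$ and branching factor $K$ we have $N\le K^D$. Episode $t$ selects a leaf $L_t$ and receives a payoff $X_t$, and $\overline X_n=\frac1n\sum_{t\le n}X_t$.

**Assumption 1** *The payoffs of leaf $\ell$ are i.i.d., lie in $[0,1]$ and have mean $\mu_\ell$. Different leaves are independent. Not all means are equal.*

The last condition only excludes games in which the bias is zero and every move is optimal.

For $h\in[0,1]^N$, let $V_h(u)$ be the minimax value of node $u$ when the leaves have values $h$, and let $v(h)$ be the value of the root. Each $V_h(u)$ is a coordinate of $h$. It is monotone in $h$ and 1-Lipschitz for the maximum norm $\|\cdot\|$. We put
$$v=v(\mu),\qquad \Delta=\min\{|\mu_\ell-v|:\mu_\ell\ne v\}.$$
A leaf is *principal* if $V_\mu(u)=v$ for every node $u$ on its path. An episode that ends at a principal leaf consists of optimal moves only.

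The algorithm rounds each payoff $X$ to a random bit with mean $X$. The bit from the $i$th visit to $\ell$ is $Y_{\ell,i}$, and the sequence of these bits is the *tape* of $\ell$. Decisions use only the bits, whereas $\overline X_n$ averages the original payoffs. As usual, we regard the tapes as drawn in advance and revealed visit by visit.

The first episode is arbitrary. For $k\ge1$, *block* $k$ consists of the episodes $2^k\le t<2^{k+1}$. One episode is shown in Figure 1, and its ingredients are defined below.

```
 1: procedure Episode(t)                      {t lies in block k}
 2: J := the candidate leaf
 3: if s[J] >= k^2 then incumbent := J; q := 0
 4: else q := min{1, 8N (1 + s[J]/k)^2 / 2^k}
 5: probe := true with probability q
 6: if block k is a correction block then play as in Section 2.2
 7: else if probe then play J
 8: else if block k is a collection block then play c_t
 9: else play z_t with probability beta_t, otherwise the incumbent
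10: if probe then s[J] := s[J] + 1
```
**Fig. 1.** Pseudocode of one episode of BCT.

**Probes.** Each leaf has a counter $s_\ell$, initially zero, and the initial incumbent is arbitrary. If some counter is below $k$, the candidate is the first such leaf. Otherwise, leaf $\ell$ is given the interval of radius $\sqrt{4k/s_\ell}$ around the average of its first $s_\ell$ bits. Upper and lower endpoints are propagated separately by the minimax rule. The candidate is then found by descending from the root, following the largest upper endpoint at MAX nodes and the smallest lower endpoint at MIN nodes. Ties are broken in a fixed order.

We write $J_t$ and $q_t$ for the values of $J$ and $q$ in episode $t$. Up to the end of block $k$, no counter exceeds $k^2$.

**Types of blocks.** Let $M$ be the power of two with $4N\le M<8N$, and put $m_k=2^k/M$. Let $k_0$ be the least positive integer such that $m_k\ge2Nk^2$ for all $k\ge k_0$.

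Blocks before $k_0$ are *ordinary*. A block that follows a collection block is a *correction block*. Any other block $k\ge k_0$ is a *collection block* with probability $2^{-k}$ and is ordinary otherwise. The types are drawn independently of everything else. The probability $\pi_k$ that block $k$ is a correction block satisfies $\pi_{k+1}=(1-\pi_k)2^{-k}$ for $k\ge k_0$. Hence
$$2^k\pi_k\to2.\tag{1}$$

The sequence $c_t$ runs cyclically through the leaves. A collection block $k$ thus offers each leaf at least $4m_k$ visits, of which at most $Nk^2\le m_k$ are lost to probes. Consequently, at the start of a correction block $k$, the first $3m_k/2$ bits of every tape are known. In particular, the counters can advance in that block even though the probes are not played.

**Balancing.** Put $\tau_k=k^{-1/3}$. The *pattern* $\sigma_k(h)=(S,o,a,b)$ of a vector $h$ consists of:

- the set $S=\{\ell:|h_\ell-v(h)|>\tau_k\}$;
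- the first leaf $o$ outside $S$;
- the first leaf $a\in S$ with $h_a>v(h)$;
- the first leaf $b\in S$ with $h_b<v(h)$.

The pattern is *complete* if both $a$ and $b$ exist.

Let $p$ be the vector of averages of the first $\lceil k/2\rceil$ bits of the tapes. We set $\beta_t=0$ unless all counters were at least $\lceil k/2\rceil$ at the start of block $k$ and $\sigma_k(p)=(S,o,a,b)$ is complete. In that case, put
$$\hat f(\ell)=\mathbb I(\ell\in S)\,(p_\ell-v(p)),\qquad w_t=q_t\hat f(J_t)+2^{-k}\hat f(c_t).$$
Thus $w_t$ estimates the effect of probing and collecting on the expected payoff. To offset it, let $z_t=a$ if $w_t<0$ and $z_t=b$ otherwise, and let
$$\beta_t=\min\{1,\ |w_t|/|\hat f(z_t)|\}.$$

The counters, the incumbent, $J_t$, $q_t$, $z_t$ and $\beta_t$ depend only on the tapes and the earlier probe coins. They do not depend on the types of the blocks.

### 2.2 The correction blocks

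Balancing cancels the bias only to first order. The correction blocks remove the rest. Let $\mathcal C_k$ be the event that block $k$ is a correction block. For $t$ in block $k$, define
$$B_k=\sum_{u<2^k}\mathbb E[\mu_{L_u}-v],\qquad e_t=\mathbb E\big[(\mu_{L_t}-v)\,\mathbb I(\mathcal C_k^c)\big].$$
We would like to have $\mathbb E[\mu_{L_t}-v]=-2^{-k}B_k$ throughout the block, since this gives $B_{k+1}=0$. Suppose that on $\mathcal C_k$ we play leaf $a$ with probability $x$ and leaf $b$ otherwise. Then the required probability is
$$x=\frac{v-\mu_b-(e_t+2^{-k}B_k)/\pi_k}{\mu_a-\mu_b}.\tag{2}$$
We estimate the numerator and the reciprocal of the denominator from disjoint parts of the tapes.

**The numerator.** Let $H_k$ be the vector of averages of the first $m_k$ bits. For $h\in\{0,1/m_k,\dots,1\}^N$, let $\mathbb P_k^h$ be the following law. The first $m_k$ bits of tape $\ell$ are a uniformly random sequence with average $h_\ell$, independently of the other tapes and of the algorithm's coins. This is the conditional law given $H_k=h$, and it does not involve $\mu$.

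Let $Z_\ell$ be the average of the bits $Y_{\ell,i}$ with $3m_k/4<i\le m_k$. For a complete pattern $\sigma=(S,o,a,b)$, let
$$A_t=\begin{cases}\{L_t\in S\}&\text{if }t<2^k,\\ \{L_t\in S\}\cap\mathcal C_k^c&\text{if }t\text{ is in block }k.\end{cases}$$
Define
$$\varphi_t(h,\sigma)=\mathbb E_k^h\big[\mathbb I(A_t)(Z_{L_t}-Z_o)\big],$$
$$y_t(h,\sigma)=h_o-h_b-\frac1{\pi_k}\Big(\varphi_t(h,\sigma)+2^{-k}\sum_{u<2^k}\varphi_u(h,\sigma)\Big).\tag{3}$$
The correction rule of block $k$ does not enter these expectations, so the definition is not circular. The algorithm can evaluate them as finite sums, by running itself on all arrangements of the bits. This takes no further episodes.

**The denominator.** If $\sigma_k(H_k)$ is incomplete, the correction block simply plays the incumbent. Otherwise, let $a$ and $b$ be the leaves of this pattern, and put
$$W_i=\sum_{j=1}^i\big(Y_{a,m_k+j}-Y_{b,m_k+j}\big),\qquad \lambda=\big\lceil(H_{k,a}-H_{k,b})\,m_k/4\big\rceil.$$
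Let $T$ be the first $i$ with $W_i=\lambda$, and let $R=\min\{T,m_k/2\}/\lambda$. Episode $t$ plays $a$ with probability
$$x_t=\text{the point of }[0,1]\text{ nearest to }R\,y_t\big(H_k,\sigma_k(H_k)\big),\tag{4}$$
and plays $b$ otherwise.

A correction block $j$ reads at most $3m_j/2$ bits of each tape, and $k^2\le m_k/4$ for $k\ge k_0$. Hence:

> $(\ast)$ For $k\ge k_0$, all decisions before block $k$, and all decisions in block $k$ on the event $\mathcal C_k^c$, use only the first $3m_k/4$ bits of each tape.

### 2.3 Theoretical analysis

We first show that the incumbent is almost always principal (Theorem 2), and deduce a bound on the failure probability (Theorem 3). Next we show that balancing leaves an error of $o(1/t)$ per episode (Theorem 4). These results are proved under the conditional laws $\mathbb P_k^h$ as well. This lets us show that the required correction is small for every typical value of $H_k$ (Theorem 5). The truncation in (4) is then exponentially unlikely to act, and the main result follows.

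From now on, $\sigma^*=(S,o,a,b)$ denotes the true pattern, that is, the pattern of $\mu$ with threshold zero. It is complete exactly when the game is two-sided. Let $r=\Delta/8$ if only one leaf has mean $v$, and $r=0$ otherwise. Put
$$r_k=r+\tau_k/4,\qquad f_h(\ell)=\mathbb I(\ell\in S)(h_\ell-h_o).$$

A pair $(Q,h)$ is *$k$-admissible* in either of two cases:

- $Q$ is the true law and $h=\mu$;
- $Q=\mathbb P_i^h$ for some $i\ge\max\{k,k_0\}$, and $\|h-\mu\|\le r_k$.

In both cases, averages of bits satisfy Hoeffding's inequality around $h$ (Lemma 8).

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$. They may depend on the game, but are uniform in $t$, $Q$ and $h$. We always take $k$ large enough that $r+\tau_k/2\le\Delta/4$.

**Theorem 2** *Let $(Q,h)$ be $k$-admissible, let $t$ be in block $k$, and put $C_1=8N(1+64/\Delta^2)^2$. Let $E_t$ be the event that*

1. *all counters are at least $\lceil k/2\rceil$ at the start of block $k$;*
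2. *the incumbent in episode $t$ is principal;*
3. *$J_t$ is principal or $q_t\le C_12^{-k}$.*

*Then $Q(E_t^c)=O(4^{-k})$.*

*Proof.* Outside an event of probability at most $2Nk^2e^{-4k}$, the average of the first $s$ bits of each tape $\ell$ is within $\sqrt{2k/s}$ of $h_\ell$ for all $1\le s\le k^2$. Suppose this holds. Then, in every block $j\in[k/2,k]$, the interval of each node $u$ contains $V_h(u)$.

In the descent, the child chosen at a MAX node has the same upper endpoint as its parent, and its lower endpoint is no larger. The symmetric statement holds at MIN nodes. So the interval of the candidate $J$ contains all the intervals on its path.

If $J$ is not principal, some node $u$ on that path has $|V_\mu(u)-v|\ge\Delta$. Then $|V_h(u)-v(h)|\ge\Delta/2$, so $4\sqrt{j/s_J}\ge\Delta/2$. That is,
$$s_J\le64j/\Delta^2.\tag{5}$$
The same bound holds if the candidate was chosen because $s_J<j$. This proves item 3.

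Call an episode of block $j$ *settled* if its candidate has $s_J\ge j^2$. By (5), for large $k$ every settled episode in a block $j\in[k/2,k]$ installs a principal incumbent. At such an episode all counters are at least $j$. So items 1 and 2 follow if some episode in blocks $\lceil k/2\rceil,\dots,k-1$ is settled.

Let $F$ be the event that none is. We bound $Q(F)$ for arbitrary fixed tapes, using the potential
$$\Phi=\sum_\ell\sum_{i=0}^{s_\ell-1}(1+i/k)^{-2},\qquad 0\le\Phi\le N(k+1).$$
In an unsettled episode of one of these blocks $j$, the potential increases by $\phi=(1+s_J/k)^{-2}$ with probability $q$. For large $k$ the cap in line 4 of Figure 1 is inactive, so $q\phi\ge8N2^{-j}$. The conditional expectation of $e^{-\Phi}$ is therefore multiplied by
$$1-q(1-e^{-\phi})\le1-q\phi/2\le\exp(-4N2^{-j}).$$
Iterating over the $\lfloor k/2\rfloor$ blocks gives $\mathbb E_Q[e^{-\Phi}\mathbb I(F)]\le e^{-4N\lfloor k/2\rfloor}$ for the final potential. Hence $Q(F)\le e^{-N(k-3)}$, which is $O(4^{-k})$ because $N\ge2$. ∎

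**Theorem 3 (Failure Probability)** *Under the assumptions of Theorem 2, with $C_2=(C_1+1)(1+2/\Delta)$,*
$$Q\big(\{L_t\text{ is not principal}\}\cap\mathcal C_k^c\big)\le(C_2+o(1))\,2^{-k}.$$

*Proof.* A probe requires $s_J<k^2$, and $|\hat f(z_t)|>\tau_k$ whenever $z_t$ is defined. So we always have
$$q_t=O(k^22^{-k}),\qquad \beta_t=O(k^32^{-k}).\tag{6}$$
Let $E_t'=E_t\cap\{\|p-h\|\le\tau_k/4\}$. By Theorem 2 and Lemma 8,
$$Q\big((E_t')^c\big)\le O(4^{-k})+2Ne^{-k^{1/3}/16}=o(k^{-3}).\tag{7}$$

On $E_t'$ we have $\|p-\mu\|\le r+\tau_k/2$, so $\sigma_k(p)=\sigma^*$ by Lemma 9. If the game is not two-sided, this gives $\beta_t=0$. Otherwise it gives $|\hat f(z_t)|\ge\Delta/2$. No leaf of $S$ is principal, so in both cases, on $E_t'$,
$$q_t\,\mathbb I(J_t\in S)\le C_12^{-k},\qquad \beta_t\le\frac2\Delta(C_1+1)2^{-k}.\tag{8}$$
By (6)–(8), $\mathbb E_Q\beta_t\le\big(\frac2\Delta(C_1+1)+o(1)\big)2^{-k}$.

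On $E_t\cap\mathcal C_k^c$, a non-principal leaf can be played only as a probe, in a collection block, or as $z_t$. These cases have probability at most $C_12^{-k}$, $2^{-k}$ and $\mathbb E_Q\beta_t$, respectively. Adding $Q(E_t^c)$ gives the bound. ∎

**Theorem 4** *Under the assumptions of Theorem 2, if the game is two-sided then*
$$\mathbb E_Q\big[f_h(L_t)\,\mathbb I(\mathcal C_k^c)\big]=o(2^{-k}).$$

*Proof.* Condition on the tapes and on the probe coins before $t$. These determine $E_t$ and $E_t'$. Independently of them, block $k$ is ordinary with probability $1-O(2^{-k})$, and is a collection block with probability $2^{-k}+O(4^{-k})$.

On $E_t$ the function $f_h$ vanishes at the incumbent. By (6), the conditional expectation on $E_t$ is therefore
$$q_tf_h(J_t)+2^{-k}f_h(c_t)+\beta_tf_h(z_t)+O(k^54^{-k}).\tag{9}$$
By Theorem 2, (6) and (7), the complement of $E_t'$ contributes $o(2^{-k})$.

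On $E_t'$, for large $k$, the definition of $\beta_t$ gives
$$q_t\hat f(J_t)+2^{-k}\hat f(c_t)+\beta_t\hat f(z_t)=0.$$
Both $\hat f$ and $f_h$ vanish outside $S$. For $\ell\in S$,
$$|\hat f(\ell)-f_h(\ell)|\le2\|p-h\|+|p_o-v(p)|\le2\tau_k.$$
Together with (8), this shows that (9) is $O(\tau_k2^{-k})$ on $E_t'$. ∎

Let $G_k$ be the set of $h\in\{0,1/m_k,\dots,1\}^N$ with $\|h-\mu\|\le r_k$. For large $k$, every $h\in G_k$ has $\sigma_k(h)=\sigma^*$, by Lemma 9. We write $\varphi_t(h)$ and $y_t(h)$ for $\varphi_t(h,\sigma^*)$ and $y_t(h,\sigma^*)$.

**Theorem 5** *If the game is two-sided then, uniformly over $h\in G_k$ and $t$ in block $k$,*
$$y_t(h)=h_o-h_b+o(1).$$

*Proof.* Put
$$d_k(h)=\sum_{u<2^k}\mathbb E_k^h\big[f_h(L_u)\big],\qquad \bar d_k=\max_{h\in G_k}|d_k(h)|.$$
We first express $y_t$ in terms of $d_k$, and then show that $\bar d_k\to0$.

For $h\in G_k$, the pair $(\mathbb P_k^h,h)$ is $j$-admissible for every $j\le k$, because $r_j$ decreases in $j$. Theorem 3 and (1) therefore give
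$$\mathbb P_k^h(A_u)=O(1/u)\qquad\text{for all }u<2^{k+1}.\tag{10}$$
By Lemma 8, $\mathbb P_k^h(\|Z-h\|>k^{-2})=o(4^{-k})$. So replacing $Z$ by $h$ changes $\varphi_u(h)$ by $O(1/(k^2u))+o(4^{-k})$. Summing over $u<2^k$, and using Theorem 4 for $t$ in block $k$, we get
$$\sum_{u<2^k}\varphi_u(h)=d_k(h)+o(1),\qquad \varphi_t(h)=o(2^{-k}).$$
By (1) and (3),
$$y_t(h)=h_o-h_b-\big(\tfrac12+o(1)\big)d_k(h)+o(1).\tag{11}$$

Now fix $h\in G_{k+1}$ and work under $\mathbb P_{k+1}^h$. Condition on all bits with index in $(m_k,m_{k+1}]$. This fixes $h'=H_k$, and the first $m_k$ bits then have law $\mathbb P_k^{h'}$.

Form the walk $W$ with the true leaves $a$ and $b$. By Lemma 8 and a union bound, outside an event of probability $o(2^{-k})$,
$$\|h'-h\|\le k^{-2},\qquad \max_{i\le m_k/2}\big|W_i-i(h_a-h_b)\big|\le m_k/k^2.\tag{12}$$
The exceptional event contributes $o(1)$ to $d_{k+1}(h)$, so assume (12).

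For large $k$ we have $r_k-r_{k+1}\ge k^{-2}$. Hence $h'\in G_k$, and a correction block $k$ uses the true pattern. Write $f=f_{h'}$, $d=d_k(h')$ and $g'=f(a)-f(b)$. Note that $f(a)\ge\Delta/2$ and $f(b)\le-\Delta/2$.

By (12), the walk reaches $\lambda=\lceil g'm_k/4\rceil$ within $m_k/2$ steps, and $\lambda=W_T=Tg'+O(m_k/k^2)$. Thus $g'R=1+o(1)$.

On $\mathcal C_k$, the mean of $f(L_t)$ is $f(b)+g'x_t$. By (4) and (11), this is the projection onto $[f(b),f(a)]$ of
$$f(b)+g'R\,y_t(h')=-\big(\tfrac12+o(1)\big)d+o(1).$$
Let $\Pi$ be the projection onto $[-2f(a),-2f(b)]$, an interval that contains $[-\Delta,\Delta]$. By (1),
$$\sum_{t\text{ in block }k}\pi_k\big(f(b)+g'x_t\big)=-\Pi(d)+o(1).$$
The error is uniform in $d$. For $|d|\le5$ this holds because projections are Lipschitz, and for $|d|>5$ both projections lie at corresponding endpoints.

By Theorem 4, the episodes of block $k$ on $\mathcal C_k^c$ contribute $o(1)$ in total. So the conditional expectation of $\sum_{u<2^{k+1}}f(L_u)$ is $d-\Pi(d)+o(1)$.

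By (10) and (1), the conditional expected number of these episodes that end in $S$ is $O(k)$. Replacing $f_{h'}$ by $f_h$ therefore costs only $O(1/k)$. Averaging over the conditioning and maximising over $h$ gives
$$\bar d_{k+1}\le\max\{\bar d_k-\Delta,\,0\}+o(1).$$
Once the error term is below $\Delta/2$, the sequence falls by at least $\Delta/2$ per step until it is at most $\Delta$. From then on it is bounded by the error term. Hence $\bar d_k\to0$, and (11) proves the theorem. ∎

We can now state and prove the main result.

**Theorem 6** *Run BCT on a game that satisfies Assumption 1. There are absolute constants $C,c>0$ for which the following hold.*

*(i) For all sufficiently large $n$,*
$$\mathbb P(L_n\text{ is not principal})\le\frac{CN}{\Delta^5n}.$$
*In particular, the failure probability at the root is $O(1/n)$, and $|\mathbb E\overline X_n-v|=O(\ln n/n)$.*

*(ii) If the game is two-sided, then*
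$$|\mathbb E\overline X_n-v|=O\big(e^{-n/\ln n}\big).$$

*(iii) If the game is two-sided and only one leaf has mean $v$, then*
$$|\mathbb E\overline X_n-v|=O\big(e^{-c\Delta^4n/N}\big).$$

*Proof.* Each leaf is chosen before its payoff is seen, so $\mathbb EX_t=\mathbb E\mu_{L_t}$. Part (i) follows from Theorem 3 under the true law, from (1), and from $2^k>n/2$ for $n$ in block $k$. The bias bound in (i) follows by summation, since principal leaves have mean $v$.

Now let the game be two-sided. Let $t$ be in block $k$, and put $g=\mu_a-\mu_b\in[2\Delta,1]$. By $(\ast)$, under the true law the vector $Z$ is independent of the decisions that enter $\varphi_u$, and it has mean $\mu$. Hence
$$\mathbb E\varphi_u(H_k)=\mathbb E\big[\mathbb I(A_u)(\mu_{L_u}-v)\big]\qquad\text{for }u<2^{k+1}.$$
Leaves outside $S$ have mean $v$. It follows that $y_t(H_k)$ is exactly unbiased for the numerator of (2):
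$$\mathbb Ey_t(H_k)=v-\mu_b-(e_t+2^{-k}B_k)/\pi_k.\tag{13}$$

Put
$$\eta_k=\exp(-2r_k^2m_k)+\exp(-\Delta^4m_k/90).$$
Lemma 8 gives $\mathbb P(H_k\notin G_k)=O(\eta_k)$.

Condition on $H_k=h\in G_k$. The correction rule then uses the true pattern, and the increments of $W$ are i.i.d. with mean $g$. Since $|h_a-h_b-g|\le\Delta/2\le g/4$, Lemma 10 applies for large $k$ with $s=m_k/2$ and $\varepsilon=\Delta/3$. It gives
$$R\le3/g,\qquad \mathbb E[R\mid H_k=h]=1/g+O(\eta_k),$$
$$\mathbb P\big(|gR-1|>\Delta/3\mid H_k=h\big)=O(\eta_k).$$

We have $v-\mu_b\in[\Delta,g-\Delta]$, and $h_o-h_b$ is within $\Delta/2$ of this number. By Theorem 5, $0\le y_t(h)\le g-\Delta/3$ for large $k$. If $|gR-1|\le\Delta/3$, then
$$0\le R\,y_t(h)\le\Big(1+\frac\Delta3\Big)\Big(1-\frac\Delta{3g}\Big)\le1,$$
so the truncation in (4) does not act. Consequently,
$$g\,\mathbb E[x_t\mid H_k=h]=y_t(h)+O(\eta_k).\tag{14}$$

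For every $h$, including those outside $G_k$, (3) gives $\pi_k|y_t(h)|\le3$. Also, $\mathcal C_k$ is independent of the tapes. Combining these facts with (13) and (14),
$$\mathbb E[\mu_{L_t}-v]=e_t+\pi_k\big(\mu_b-v+\mathbb Ey_t(H_k)\big)+O(\eta_k)=-2^{-k}B_k+O(\eta_k).$$

Summing over the whole block gives $B_{k+1}=O(2^k\eta_k)$. Summing only up to an episode $n$ of block $k$ gives
$$n\,|\mathbb E\overline X_n-v|\le|B_k|+O(2^k\eta_k).$$
The bias is therefore $O(\eta_{k-1}+\eta_k)$.

Finally, $m_{k-1}\ge n/(32N)$. We always have $r_k^2\ge k^{-2/3}/16$, which gives (ii). Under the hypothesis of (iii) we have $r_k\ge\Delta/8$, which gives (iii). ∎

The small bias does not come at the price of a larger order of error. The differences $X_t-\mu_{L_t}$ are martingale differences with variance at most $1/4$. So part (i) also gives
$$\mathbb E|\overline X_n-v|\le\frac1{2\sqrt n}+O\Big(\frac{\ln n}n\Big).$$
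If the search is stopped and returns the first move of the incumbent, Theorem 2 shows that this move is wrong with probability $O(n^{-2})$.

### 2.4 Related research

Shah, Xie and Xu [17] located the gap in [10], which lies in a concentration bound for the average payoff. With a polynomial exploration bonus they obtained a bias of $O(n^{-1/2})$. Coquelin and Munos [5] and Orseau and Munos [14] showed that the initial phase of UCT can be extremely long.

The closest bounds known to us are those of Dou et al. [6] and Chang [4]. Dou et al. prove a gap-dependent logarithmic bound on the sum of the absolute errors of self-play in turn-based games. This gives a bias of $O(\ln n/n)$ for a known budget. Chang obtains the same order in Markov decision processes by applying UCB1 to policies. Neither approach uses cancellation between errors of opposite sign.

An exponentially small bias is easy to obtain if one gives up both the plain average and the small failure probability. One can spend half of the episodes on uniform sampling, and report the average of fresh payoffs from the leaf that then looks principal. Theorem 6 keeps both requirements.

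On the failure probability, the authors of [10] conjectured a rate of $(\ln n/n)^\kappa$, with $0<\kappa\le1$, for their selection rule. BCT is faster than all these rates, although this does not settle the conjecture for that rule. For bandits, Auer et al. [1] obtain the rate $1/n$ with an $\varepsilon$-greedy rule that needs a lower bound on the gap.

Several of our tools are borrowed. The propagation of confidence intervals, and their nesting along the descent, appear in Kaufmann and Koolen [9]. Conditioning on $H_k$ is Rao–Blackwellisation [2], and $R$ is a form of inverse sampling [7]. Removing a bias by a rare, expensive computation with an inverse-probability weight is the method of Rhee and Glynn [16]. Producing a coin whose probability is a given function of unknown means is the Bernoulli factory problem; see Nacu and Peres [13]. In our setting the correction must be delivered through actual payoffs, and must cover its own cost. Theorems 4 and 5 show that this is possible.

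## 3 Lower bounds

In this section the tree is complete, with $K,D\ge2$. MAX moves first, the players alternate, and the payoffs are Bernoulli. Parts (b) and (c) below apply the argument of Lai and Robbins [11].

**Theorem 7** *Consider any search algorithm.*

*(a) Suppose that its bias tends to zero in every game. Then in some game satisfying the hypothesis of Theorem 6(iii), $|\mathbb E\overline X_n-v|>64^{-n}$ for infinitely many $n$.*

*(b) Suppose that its failure probability at the root is $O(1/n)$ in every game. Then in some game satisfying that hypothesis it is not $o(1/n)$.*

*(c) Suppose that its bias is $O(\ln n/n)$ in every game. Then in some game with $\Delta=1/4$ that is not two-sided,*
$$\liminf_{n\to\infty}\frac{n\,|\mathbb E\overline X_n-v|}{\ln n}\ge\frac{K^{\lceil D/2\rceil}-1}{2\ln3}.$$

*Proof.* Identify the leaves with sequences of moves, and define a game $\Gamma_x$ as follows. Leaf $(1,1,\dots,1)$ has mean $1/2$, and leaf $(2,1,\dots,1)$ has mean $x$. Any other leaf has mean $0$ if MAX is the first player to leave these two paths, and mean $1$ if MIN is. The value is $\max\{x,1/2\}$. For $1/4\le x<1/2$, the game satisfies the hypothesis of Theorem 6(iii).

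(a) In $\Gamma_x$, the probability of any history of length $n$ is a constant times at most $n$ factors $x$ or $1-x$. So $P_n(x)=\mathbb E\overline X_n-1/2$ is a polynomial of degree at most $n$.

Suppose that for every $x\in[1/4,1/2)$ we have $|P_n(x)|\le64^{-n}$ for all large $n$. Then for large $n$ this inequality holds on a set of measure at least $1/8$. Lemma 11 gives $|P_n(3/4)|\le32^n64^{-n}\to0$. The absolute bias in $\Gamma_{3/4}$ then tends to $1/4$, a contradiction.

(b) Let $T_n$ count the episodes up to $n$ that start with move 2. Then $\mathbb ET_n=O(\ln n)$ in $\Gamma_{1/4}$, and $\mathbb E[n-T_n]=O(\ln n)$ in $\Gamma_{3/4}$. By Lemma 12, the first $n$ failure probabilities in $\Gamma_{1/4}$ sum to at least $(2/\ln3-o(1))\ln n$. So they are not $o(1/n)$.

(c) Give mean $1/2$ to the leaves at which MAX has always played move 1, and mean $1/4$ to all others. For each of the other $K^{\lceil D/2\rceil}-1$ sequences $\alpha$ of moves of MAX, let $T_n^\alpha$ count the episodes in which MAX plays $\alpha$. Then
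$$n\,|\mathbb E\overline X_n-v|=\frac14\sum_\alpha\mathbb ET_n^\alpha.$$
Now raise the means of the leaves belonging to one sequence $\alpha$ to $3/4$. The value becomes $3/4$, and $n$ times the absolute bias is at least $\frac14\mathbb E[n-T_n^\alpha]$ in the new game. So Lemma 12 applies to each $\alpha$, and summing over $\alpha$ gives the claim. ∎

Part (c) shows that two-sidedness cannot be dropped from Theorem 6(ii). It also shows that no algorithm attains the coefficient $KD$ of [10] in all games, if the hidden constant depends only on the gaps.

## 4 Conclusions

The order $\ln n/n$ is optimal for the bias of the average payoff with one player, but not in general with two. In almost every game with alternating moves, BCT has bias $O(e^{-cn})$ and failure probability $O(1/n)$. Each rate is optimal on its own, so attaining one does not require giving up the other. For two-sided games with ties, our bound loses a logarithmic factor in the exponent, and we do not know whether this is necessary.

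The result concerns a new algorithm, and it counts episodes rather than computation. Evaluating (3) is expensive, and our bounds take effect only for very large $n$. It remains open whether the same rates can be reached by an algorithm as cheap as UCT.

## A Technical Details

**Lemma 8 (Hoeffding [8, Theorems 2 and 4])** *Let $\overline Y$ be the average of $s$ values in $[0,1]$. Suppose they are drawn independently with mean $\theta$, or without replacement from a population with mean $\theta$. Then $\mathbb P(\overline Y-\theta\ge\varepsilon)$ and $\mathbb P(\overline Y-\theta\le-\varepsilon)$ are each at most $e^{-2s\varepsilon^2}$.*

Under $\mathbb P_k^h$, any $s$ prescribed positions among the first $m_k$ of a tape form a sample without replacement, so the lemma applies to them.

**Lemma 9** *For large $k$, if $\|h-\mu\|\le r+\tau_k/2$ then $\sigma_k(h)=\sigma^*$.*

*Proof.* For large $k$ we have $\|h-\mu\|\le\Delta/4$ and $\tau_k<\Delta/2$. If $\mu_\ell\ne v$, then $h_\ell-v(h)$ has the sign of $\mu_\ell-v$, and its absolute value is at least $\Delta/2>\tau_k$.

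It remains to show that $|h_\ell-v(h)|\le\tau_k$ when $\mu_\ell=v$. If $r=0$, this follows from $\|h-\mu\|\le\tau_k/2$. If $r>0$, then $\ell$ is the only leaf with mean $v$. We have just seen that all other coordinates of $h$ differ from $v(h)$, so $h_\ell=v(h)$. ∎

**Lemma 10** *Let $W$ be a random walk started at zero, with i.i.d. increments in $\{-1,0,1\}$ of mean $g>0$. Let $s$ and $\lambda$ be positive integers with $gs/3\le\lambda\le2gs/3$. Let $T$ be the hitting time of $\lambda$, and put $R=\min\{T,s\}/\lambda$. Then $R\le3/g$, and for $0<\varepsilon\le1$,*
$$|\mathbb ER-1/g|+\mathbb P(|gR-1|>\varepsilon)=O\big(e^{-\varepsilon^2g^2s/20}\big),$$
*where the hidden constant depends only on $g$ and $\varepsilon$.*

*Proof.* The bound $R\le3/g$ is immediate. For $i\ge s$, Lemma 8 applied to the rescaled increments gives
$$\mathbb P(T>i)\le\mathbb P(W_i-gi\le-gi/3)\le e^{-g^2i/18}.$$
So $T$ is integrable. Since $W_T=\lambda$, Wald's identity gives $\mathbb ET=\lambda/g$. Hence
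$$0\le\frac1g-\mathbb ER=\frac1\lambda\sum_{i\ge s}\mathbb P(T>i)=O\big(e^{-g^2s/18}\big).$$
If $T\le s$ and $|gR-1|>\varepsilon$, then $|W_T-gT|>\varepsilon gs/3$. By a union bound over the possible values of $T$, this has probability at most $2se^{-\varepsilon^2g^2s/18}$. Adding $\mathbb P(T>s)$ completes the proof. ∎

**Lemma 11 (Remez [15])** *If $P$ is a real polynomial of degree at most $n$ and $E\subseteq[0,1]$ has measure $|E|>0$, then*
$$\max_{[0,1]}|P|\le(4/|E|)^n\sup_E|P|.$$

**Lemma 12** *Suppose that a second Bernoulli game is obtained from a first by raising some means from $1/4$ to $3/4$. Let $T_n$ count the visits, up to episode $n$, to a set of leaves that contains all the changed ones. If $\mathbb ET_n=O(\ln n)$ in the first game and $\mathbb E'[n-T_n]=O(\ln n)$ in the second, then*
$$\mathbb ET_n\ge\Big(\frac2{\ln3}-o(1)\Big)\ln n.$$

*Proof.* The relative entropy between the two Bernoulli laws is $\frac12\ln3$. By the chain rule [12, Lemma 15.1], the relative entropy between the laws of the two histories is at most $\frac{\ln3}2\,\mathbb ET_n$. The Bretagnolle–Huber inequality [12, Theorem 14.2] then gives
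$$\mathbb P(T_n>n/2)+\mathbb P'(T_n\le n/2)\ge\frac12\exp\Big(-\frac{\ln3}2\,\mathbb ET_n\Big).$$
By Markov's inequality, the left side is $O(\ln n/n)$. Taking logarithms gives the claim. ∎
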